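\documentclass[letterpaper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Qset}{\mathbb{Q}}
\newcommand{\cov}[2]{\langle #1, #2 \rangle}

\title{A Short Proof of Polynomial-Time Identification\\
for Tree-Shaped Structural Causal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear structural causal model (SCM) is tree-shaped if its direct effects form a
directed tree; the confounding may be arbitrary. Gupta and Bl\"aser (AAAI 2024) proved
that each direct effect in such a model generically has one, two, or infinitely many
values consistent with the observed covariances, and that a randomized polynomial-time
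algorithm finds the right case and, in the first two cases, formulas for the values.
We give a short, self-contained proof. One graph search and one greatest common divisor
produce a polynomial of degree at most two, which gives both the number of values and
the formulas. The proof needs no ranks of edges, treks, cycles, or identity tests for
square roots, and it applies to forests as well as trees.
\end{abstract}

\section{Introduction}

In a linear structural causal model (SCM), each of the random variables
$V_0,\dots,V_n$ is a linear combination of its direct causes plus an error term
\citep{bollen,pearl}. A mixed graph records the assumptions. Its directed edges carry
the coefficients, and its bidirected edges say which error terms may be correlated.
The \emph{identification problem} asks what the graph and the covariances
$\sigma_{i,j}$ of the variables reveal about the coefficients.

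For example, let $V_2=\lambda V_1+\epsilon_2$ and suppose that $V_0$ is uncorrelated
with $\epsilon_2$. The covariance of $V_0$ with the trial residual $V_2-zV_1$ is the
polynomial $\sigma_{0,2}-z\sigma_{0,1}$, and it must vanish at $z=\lambda$. If
$\sigma_{0,1}\neq0$, this determines $\lambda$, and $V_0$ is called an instrumental
variable. Efficient extensions of this method, such as half-treks \citep{fdd} and
auxiliary variables \citep{chen}, miss some identifiable coefficients. Gr\"obner bases
miss none \citep{gss}, but come with no polynomial time bound.

\Citet{zwbl} began the study of \emph{tree-shaped} SCMs, whose directed edges form a
rooted tree. They showed that cycles of missing bidirected edges give quadratic
equations for the coefficients. \citet{gb} then solved the identification problem for
this class in randomized polynomial time. Their proof sorts the missing edges by rank
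and treats rank one by trek separation. For rank two, it proves completeness with
resultants, finds a useful cycle by identity testing in a layered graph followed by
self-reduction, and checks the candidates with an identity test for square-root
expressions. \citet{bb} built on this approach and reduced the running time from
$O(n^6)$ to $O(n^3\log^2 n)$.

Recently, \citet{zander} found a graphical criterion that gives the number of solutions
in deterministic time $O(n^2)$. That proof separates the nodes for which the root is an
instrument, passes to the components of rank-two edges, and linearizes their equations
by a change of variables around the true solution. The linear system already explains
why only one, two, or infinitely many solutions occur, and an analysis of its
dependencies gives the criterion. Its coefficients involve the unknown parameters,
however, so the formulas in terms of the covariances come from a further argument with
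cycles.

\subsection{Our Results}

We give a short proof of the full theorem of Gupta and Bl\"aser. A randomized
polynomial-time algorithm classifies every coefficient of a tree-shaped SCM as
generically identifiable, 2-identifiable, or unidentifiable, and these cases are
exhaustive. It returns a rational formula in the first case and two square-root formulas
in the second (Theorems~\ref{thm:correct} and~\ref{thm:time}). It uses $O(n^3)$
arithmetic operations and works whenever each node has at most one parent. Beyond
elementary algebra, the only result we use without proof is the Schwartz--Zippel lemma.
We do not recover van der Zander's graphical criterion or deterministic bound.

We treat one coefficient at a time. We replace it by an unknown $z$ and propagate $z$
along missing edges as far as possible. This leaves polynomials in $z$ of degree at most
two. The simplification is that \emph{we never prove that this elimination preserves the
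set of solutions}. Such a proof would need invertible propagation steps, which is why
the earlier proofs study the rank of an edge and the role of the root. Two one-sided
statements suffice instead. The polynomials vanish identically at the true coefficient,
which bounds the solutions from above (Lemma~\ref{lem:vanish}). A common root at which no
denominator vanishes extends to a solution, because all nodes not reached can keep their
true coefficients (Lemma~\ref{lem:extend}). The two bounds can disagree about the number
of solutions only if a denominator divides a quadratic. But then the quadratic factors,
and one of its factors identifies the coefficient.

Several ingredients are known. Our propagation step is that of
\citet[Corollary~2]{zwbl} with the denominator cleared, and its iteration corresponds to
the products of M\"obius transforms in \citet{gb}. Common roots of quadratics are used by
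\citet{zwbl} and by \citet{zander}, who also shows that unique solutions are rational.
Propagating one unknown along a spanning tree is a standard way to solve linear systems
with two variables per equation \citep[cf.][]{as}.

\section{Preliminaries}

Let $M=(V,D,B)$ be a mixed graph with nodes $V=\{0,\dots,n\}$, directed edges $D$, and
bidirected edges $B$. We assume that $i<j$ for every edge $i\to j$ and that each node has
at most one parent. This includes all tree-shaped SCMs. A pair $\{i,j\}\notin B$ of
distinct nodes is a \emph{missing edge}. If $i$ has the parent $p$, we write $P_i=V_p$
and let $\lambda_i$ be the coefficient of $p\to i$. If $i$ has no parent, we set $P_i=0$
and $\lambda_i=0$. The error terms are then
\[
  \epsilon_i=V_i-\lambda_iP_i .
\]
Their covariance matrix $\Omega=(\omega_{i,j})$ is positive definite, with
$\omega_{i,j}=0$ for every missing edge. Let $\Lambda$ have the entry $\lambda_i$ in
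position $(p,i)$ for each edge $p\to i$, and zeros elsewhere. The covariance matrix
$\Sigma=(\sigma_{i,j})$ of the variables is determined by
\begin{equation}\label{eq:model}
  (I-\Lambda)^T\,\Sigma\,(I-\Lambda)=\Omega .
\end{equation}
Each nonzero entry of $(I-\Lambda)^{-1}$ is the product of the coefficients on a directed
path. So $\sigma_{i,j}$ is a sum of at most $(n+1)^2$ monomials of degree at most $2n+1$
in the \emph{parameters}, by which we mean the free entries of $\Lambda$ and $\Omega$.

The admissible real parameter vectors $\theta$ form a nonempty open set $\Theta$. A
statement holds \emph{generically} if it holds for all $\theta\in\Theta$ outside the zero
set of some nonzero polynomial. A superscript $\theta$ denotes evaluation at $\theta$. For
a node $r$ with a parent, the \emph{solutions for $\lambda_r$ at $\theta$} are the numbers
$\lambda_r^{\eta}$ with $\eta\in\Theta$ and $\Sigma^\eta=\Sigma^\theta$. The true value
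$\lambda_r^\theta$ is always one of them. We call $\lambda_r$ generically
\emph{identifiable}, \emph{2-identifiable}, or \emph{unidentifiable} if it generically has
exactly one, exactly two, or infinitely many solutions, respectively.

Let $K$ be the field of rational functions in the parameters over $\Qset$, and let
$F\subseteq K$ be the subfield generated by the $\sigma_{i,j}$. Thus $F$ consists of the
quantities that have a rational formula in the covariances. Equations without a
superscript $\theta$ are identities over $K$. Any finitely many elements of $K$ are
generically defined, and the nonzero ones among them are generically nonzero.

\subsection{Two Standard Facts}

The first fact bounds the solutions from above \citep[cf.][]{gss}. The second lets us
construct solutions \citep[cf.][]{fdd,zwbl}; it also shows that our solutions are those of
the equation system studied by \citet{gb}.

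\begin{lemma}\label{lem:upper}
Let $h\in F[z]$ satisfy $h(\lambda_r)=0$. Generically, every solution for $\lambda_r$ at
$\theta$ is a root of $h^\theta$.
\end{lemma}

\begin{proof}
After multiplying by a common denominator, which is generically nonzero, we may assume that
the coefficients of $h$ are polynomials in the $\sigma_{i,j}$. Then $h(\lambda_r)=0$ is a
polynomial identity in the parameters, so $h^\eta(\lambda_r^\eta)=0$ for every
$\eta\in\Theta$. If $\Sigma^\eta=\Sigma^\theta$, then $h^\eta=h^\theta$.
\end{proof}

\begin{lemma}\label{lem:residual}
A number $\zeta$ is a solution for $\lambda_r$ at $\theta$ if and only if there are real
numbers $x_0,\dots,x_n$ with $x_r=\zeta$ such that, under $\Sigma^\theta$, the residuals
$V_i-x_iP_i$ and $V_j-x_jP_j$ are uncorrelated for every missing edge $\{i,j\}$.
\end{lemma}

\begin{proof}
Let $X$ be the matrix $\Lambda$ with $x_i$ in place of $\lambda_i$. The residuals have the
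covariance matrix $\Omega'=(I-X)^T\Sigma^\theta(I-X)$. By \eqref{eq:model}, this is the
unique error covariance that yields $\Sigma^\theta$ together with $X$. It is positive
definite because $I-X$ is invertible. Hence $(X,\Omega')\in\Theta$ if and only if $\Omega'$
vanishes on the missing edges.
\end{proof}

\subsection{Polynomial Identity Testing}

As in \citet{gb}, polynomials are represented by arithmetic circuits. The formulas we have
to produce are \emph{fractional affine square-root terms of polynomials} (FASTPs), that is,
expressions $(p+q\sqrt s)/(u+v\sqrt s)$ where $p,q,s,u,v$ are polynomials in the
$\sigma_{i,j}$. Randomness enters only through the following lemma.

\begin{lemma}[\citealt{schwartz,zippel}]\label{lem:sz}
A nonzero polynomial in $\Qset[y_1,\dots,y_m]$ of total degree at most $k$ vanishes at a
uniformly random point of $\{1,\dots,N\}^m$ with probability at most $k/N$.
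\end{lemma}

\section{Propagating One Unknown}

Fix a node $r$ with a parent. We work with formal linear combinations of $V_0,\dots,V_n$
with coefficients in $K[z]$, and we extend $\cov{V_i}{V_j}=\sigma_{i,j}$ bilinearly. After
evaluation at $\theta$ and at a real value of $z$, this form is the covariance.
Equation~\eqref{eq:model} says that $\cov{\epsilon_i}{\epsilon_j}=\omega_{i,j}$.

Algorithm~\ref{alg:search} starts from the trial residual $R_r=V_r-zP_r$. When it crosses a
missing edge from $i$ to $j$, it gives $j$ a combination $R_j$ of $V_j$ and $P_j$ that is
uncorrelated with $R_i$. At the end it collects the covariances that ought to vanish.

\begin{algorithm}[ht]
\caption{Propagation from $r$}\label{alg:search}
\textbf{Input}: The graph $M$ and a node $r$ with a parent\\
\textbf{Output}: A set of nodes $C$, nonzero polynomials $d_i\in F[z]$ for $i\in C$, and a
set $E\subseteq F[z]$
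\begin{algorithmic}[1]
\STATE $C:=\{r\}$, \quad $d_r:=1$, \quad $R_r:=V_r-zP_r$.
\WHILE{some missing edge $\{i,j\}$ has $i\in C$, $j\notin C$, and $\cov{R_i}{P_j}\neq0$}
\STATE Add $j$ to $C$ and set $d_j:=\cov{R_i}{P_j}$, \quad
       $R_j:=d_jV_j-\cov{R_i}{V_j}P_j$.\label{line:step}
\ENDWHILE
\STATE Set $R_j:=V_j$ for all $j\notin C$.
\STATE $E:=\{\cov{R_i}{R_j} : \{i,j\}\text{ is a missing edge and } i\in C\}$.
\end{algorithmic}
\end{algorithm}

The algorithm does not divide, so all coefficients are polynomials in the $\sigma_{i,j}$.
Line~\ref{line:step} is linear in $R_i$. Hence every $R_i$ has degree at most one in $z$, so
does every $d_i$, and every member of $E$ has degree at most two. When the loop has stopped,
each missing edge $\{i,j\}$ with $i\in C$ and $j\notin C$ satisfies $\cov{R_i}{P_j}=0$, and
therefore
\begin{equation}\label{eq:boundary}
  \cov{R_i}{R_j}=\cov{R_i}{V_j}=\cov{R_i}{\epsilon_j}.
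\end{equation}

\begin{lemma}\label{lem:vanish}
Every $h\in E$ satisfies $h(\lambda_r)=0$.
\end{lemma}

\begin{proof}
We show by induction that $R_i(\lambda_r)=d_i(\lambda_r)\,\epsilon_i$ for all $i\in C$. This
is clear for $i=r$. If $j$ is added from $i$, substituting $V_j=\epsilon_j+\lambda_jP_j$ in
line~\ref{line:step} gives
\[
  R_j=d_j\,\epsilon_j-\cov{R_i}{\epsilon_j}P_j .
\]
At $z=\lambda_r$, the factor $\cov{R_i}{\epsilon_j}$ becomes $d_i(\lambda_r)\,\omega_{i,j}=0$,
which completes the induction. Together with \eqref{eq:boundary}, this shows that the member
of $E$ belonging to a missing edge $\{i,j\}$ becomes a multiple of $\omega_{i,j}=0$ at
$z=\lambda_r$.
\end{proof}

\begin{lemma}\label{lem:extend}
Let $\theta\in\Theta$, and let $\zeta$ be a real number with $h^\theta(\zeta)=0$ for all
$h\in E$ and $d_i^\theta(\zeta)\neq0$ for all $i\in C$. Then $\zeta$ is a solution for
$\lambda_r$ at $\theta$.
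\end{lemma}

\begin{proof}
Evaluate everything at $\theta$ and $z=\zeta$. Give node $i$ the residual $R_i/d_i$ if
$i\in C$, and its true error term $\epsilon_i$ otherwise. These have the form $V_i-x_iP_i$,
with $x_r=\zeta$. Consider a missing edge $\{i,j\}$. If both ends are in $C$, their residuals
are uncorrelated because $\cov{R_i}{R_j}=0$. If exactly one end is in $C$, the same follows
with \eqref{eq:boundary}. If neither is, the covariance is $\omega_{i,j}=0$. Now apply
Lemma~\ref{lem:residual}.
\end{proof}

\section{The Final Algorithm}

In Algorithm~\ref{alg:final}, $g'$ is the derivative of $g$ with respect to $z$. The greatest
common divisor is taken in $F[z]$, up to a nonzero factor from $F$. It is $0$ if $E$ has no
nonzero member.

\begin{algorithm}[ht]
\caption{Identification of $\lambda_r$}\label{alg:final}
\textbf{Input}: The graph $M$ and a node $r$ with a parent\\
\textbf{Output}: The generic number of solutions for $\lambda_r$, with FASTPs if it is finite
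\begin{algorithmic}[1]
\STATE Run Algorithm~\ref{alg:search} and set $g:=\gcd E$.
\IF{$\deg g=2$ and some $\ell\in\{g'\}\cup\{d_i: i\in C\}$ of degree one divides $g$}
\STATE Replace $g$ by one of $\ell$ and $g/\ell$ that vanishes at $\lambda_r$.\label{line:split}
\ENDIF
\STATE Clear denominators, so that $g=az^2+bz+c$ with $a,b,c$ polynomials in the $\sigma_{i,j}$.
\STATE If $g=0$, return ``unidentifiable''.
\STATE If $\deg g=1$, return ``identifiable'' and $-c/b$.
\STATE If $\deg g=2$, return ``2-identifiable'' and $\bigl(-b\pm\sqrt{b^2-4ac}\bigr)/(2a)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:correct}
Let $M$ be an acyclic mixed graph in which every node has at most one parent. The coefficient
$\lambda_r$ of each directed edge is generically identifiable, 2-identifiable, or
unidentifiable, and Algorithm~\ref{alg:final} returns the correct case. In the first two
cases, the values of the returned FASTPs are generically exactly the solutions for
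$\lambda_r$.
\end{theorem}

\begin{proof}
The polynomial $\gcd E$ is an $F[z]$-linear combination of members of $E$, so it vanishes at
$\lambda_r$ by Lemma~\ref{lem:vanish}. Since $K$ is a field, one of the two factors in
line~\ref{line:split} then vanishes at $\lambda_r$ too. Thus the final $g$ satisfies
$g(\lambda_r)=0$. In particular, it is not a nonzero constant, which leaves three cases.

If $g=0$, then all members of $E$ are zero. Generically, each $d_i^\theta$ is a nonzero
polynomial. By Lemma~\ref{lem:extend}, all but finitely many real numbers are solutions.

If $\deg g=1$, then by Lemma~\ref{lem:upper} the root of $g^\theta$ is generically the only
solution.

If $\deg g=2$, then line~\ref{line:split} was not executed. So $g$ divides every member of
$E$. It is also coprime to $g'$ and to each $d_i$, since each of these is a nonzero constant
or a linear polynomial not dividing $g$. Hence there are $u,v\in F[z]$ with
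\[
  u\,g+v\,g'\prod_{i\in C}d_i=1 .
\]
For generic $\theta$, this identity and the divisibilities survive evaluation, and $g^\theta$
is a real quadratic with the real root $\lambda_r^\theta$. By the identity, its roots are
simple and are not roots of any $d_i^\theta$. So it has two distinct real roots, and both are
solutions by Lemma~\ref{lem:extend}. By Lemma~\ref{lem:upper}, there are no others.
\end{proof}

\begin{theorem}\label{thm:time}
For $0<\delta<1$, Algorithm~\ref{alg:final} can be run for all $r$ in time polynomial in $n$
and $\log(1/\delta)$, with total error probability at most $\delta$. It performs $O(n^3)$
arithmetic operations on integers.
\end{theorem}

\begin{proof}
First suppose that zero tests in $K$ are answered exactly. Algorithm~\ref{alg:search} is a
graph search that examines each missing edge at most twice. Each $R_i$ involves at most two
variables, so each pairing costs $O(1)$ field operations. To find $\gcd E$, pick a nonzero
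$h\in E$, if there is one, and reduce all members of $E$ modulo $h$. If all remainders vanish,
the gcd is $h$. Otherwise it is any nonzero remainder, since that remainder has degree at most
one and is divisible by the gcd, which is not constant. This makes $O(n^2)$ operations and zero
tests for each $r$, and $T=O(n^3)$ in total.

We store each field element as a numerator and a denominator, recorded as gates of a circuit
in the $\sigma_{i,j}$ (and in $\lambda_r$, for the test in line~\ref{line:split}). This gives
the circuits for the output. Each propagation step raises the degree in the $\sigma_{i,j}$ by
one, and every later quantity arises from the coefficients of the $R_i$ by $O(1)$ operations.
So every tested numerator is a polynomial of degree at most $k=O(n^2)$ in the parameters.

Let $N$ be the least power of two with $N\ge kT/\delta$. Draw each parameter once, uniformly
from $\{1,\dots,N\}$; this point need not lie in $\Theta$. Compute $\Sigma$ there from
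\eqref{eq:model} with $O(n^3)$ operations, and answer every zero test by the value of the
numerator at this point. By Lemma~\ref{lem:sz}, with probability at least $1-\delta$ none of
the nonzero numerators tested in the exact run vanishes there, and then the two runs coincide.
The evaluated $\sigma_{i,j}$ have $O(n\log N)$ bits. Each propagation step adds $O(n\log N)$
bits, and the later operations increase the length by a constant factor. So all integers have
$O(n^2\log N)$ bits.
\end{proof}

This completes the proof of the theorem of Gupta and Bl\"aser. We close with two examples. The
second shows that the test involving the $d_i$ cannot be left out.

\begin{example}
Let $0$ be the parent of $1,2,3$, and let the missing edges be $\{1,2\}$, $\{1,3\}$, $\{2,3\}$.
From $r=1$, the search adds $2$ and $3$ with $d_2=d_3=\sigma_{0,1}-z\sigma_{0,0}$. The only
nonzero member of $E$ is $g=\cov{R_2}{R_3}$, and
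\[
  \sigma_{0,0}\,g=s_{2,3}\,d_2^2+s_{1,2}\,s_{1,3},
  \qquad\text{where }
  s_{i,j}=\sigma_{0,0}\sigma_{i,j}-\sigma_{0,i}\sigma_{0,j}=-\omega_{0,i}\omega_{0,j}\neq0 .
\]
The derivative $g'$ is a scalar multiple of $d_2$, which does not divide $g$. So $\lambda_1$ is
2-identifiable, with the solutions
$\bigl(\sigma_{0,1}\pm\sqrt{-s_{1,2}s_{1,3}/s_{2,3}}\bigr)/\sigma_{0,0}$.
\end{example}

\begin{example}
Take the directed paths $0\to1\to2$ and $0\to3\to4$ and the missing edges $\{1,2\}$, $\{2,3\}$,
$\{3,4\}$, $\{1,4\}$. From $r=2$, the search adds $1$ and $3$ with
$d_1=d_3=\sigma_{0,2}-z\sigma_{0,1}$, and then adds $4$ from $1$. Let $\Delta_t$ be the minor of
$\Sigma$ with rows $0,1,3$ and columns $t,3,4$. Then $\Delta_1\neq0$ and
\[
  g=\cov{R_3}{R_4}=d_1\cdot(\Delta_2-z\Delta_1).
\]
As $d_1(\lambda_2)=\omega_{0,2}\neq0$, line~\ref{line:split} keeps the second factor. Thus
$\lambda_2=\Delta_2/\Delta_1$ is identifiable, although $\gcd E$ has two distinct roots.
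\end{example}

\end{document}
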